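# The Cost of Balance: Memory and Batch Bounds for Finite-State Gradient Rules in Stochastic Multi-objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic multi-objective optimization (SMOO) often seeks a balanced point, one that minimizes the worst expected objective. The convex guarantee stated for RobGrad implies that one sample per iteration and no memory of past weights suffice. We give a counterexample and then bound how far the guarantee can be repaired.

We consider a fixed number of smooth Lipschitz convex objectives with bounded differences, a bounded level set and bounded-variance noise. A rule is time-invariant, keeps one of $S$ states, and sees the losses and gradients of $b$ samples but not the iterate. Its direction has second moment at most one. We require an average gap of at most $\epsilon+T(1/(\eta K)+\eta)$ after $K$ steps, for every step size $\eta\le 1/T$.

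For $b\ge2$, such rules exist exactly when $Sb$ is at least of order $\log(1/\epsilon)$. If weights are computed from losses alone, the threshold is of order $\log^2(1/\epsilon)$. Above the first threshold, the best $T$ is $\exp(\Theta(\log^2(1/\epsilon)))$ as long as $Sb\le\epsilon^{-1+\Omega(1)}$. Polynomial $T$ requires $\epsilon^{-1+o(1)}$ states when $b=1$, and $\epsilon^{-2+o(1)}$ samples when $S=1$. Both exponents are attained.

## 1 Introduction

Multi-task training has to decide, from noisy data, which objective is currently the worst. Existing methods obtain this information in two ways. Some average a large batch. Others keep a weight vector and adjust it slowly.

RobGrad (Anonymous, 2026) contains both options. At iteration $k$ it chooses weights in the simplex $\Lambda$ and takes a step:

$$
\begin{aligned}
\lambda_k&=\arg\min_{\lambda\in\Lambda}\ -\lambda^Tf(x_k,\xi)+\tfrac{\alpha_k}{2}\|\nabla f(x_k,\xi)^T\lambda\|^2+\beta_k\|\lambda-\lambda_{k-1}\|^2,\\
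x_{k+1}&=x_k-\eta_k\nabla f(x_k,\xi)^T\lambda_k .
\end{aligned}\tag{1}
$$

The three terms use losses, gradients and memory, respectively. Theorem 1 of that paper states an $O(1/\sqrt K)$ rate for convex objectives and permits $\beta_k=0$. It would follow that neither memory nor a large batch is needed. Section 3.2 shows that the statement fails. This raises a question about every possible replacement for (1):

*How much memory and how many samples does a gradient rule need to obtain a guarantee of RobGrad's form?*

We study this question under Assumptions 1 and 2 below, for a fixed number of objectives. The rules are time-invariant, have $S$ states and batch size $b$, and do not see the iterate. Their guarantee must hold for all small step sizes, as the stated RobGrad bound does. Our contributions are as follows.

- **Feasibility.** Accuracy $\epsilon$ requires $Sb=\Omega(\log(1/\epsilon))$, and this is attained for every $b\ge2$. With two samples per step, $\log_2\log(1/\epsilon)+O(1)$ bits are therefore necessary and sufficient.
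- **Speed.** Rules with little memory and small batches have a quasi-polynomial convergence constant, and we prove matching bounds on its logarithm. With one sample per step, a polynomial constant needs $(1+o(1))\log_2(1/\epsilon)$ bits, and that many suffice.
- **The role of gradients.** Computing weights from losses alone raises the feasibility threshold to $\Theta(\log^2(1/\epsilon))$. Our optimal rule is built from RobGrad's gradient-conflict term, which thus gives a provable saving.

## 2 Related Works

Zhou et al. (2022) showed that several particular gradient manipulation methods fail under noise. Remedies include growing batches (Liu & Vicente, 2024), tracking variables (Fernando et al., 2023) and independent samples for the weights (Xiao et al., 2023). With real-valued weights in memory, stochastic saddle-point methods solve convex min-max problems at rate $O(1/\sqrt K)$ (Nemirovski et al., 2009).

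The closest work on batch size is by Levy et al. (2020). For conditional value at risk, they showed that the plug-in estimator has bias of order $b^{-1/2}$ and that this is tight for that estimator. Their multilevel estimator reduces the expected batch size but keeps the largest batch. Our lower bounds cover every estimator within our model, and our upper bound has a largest batch that is only logarithmic.

Our tools come from other areas.

- Finite-state inference goes back to Hellman & Cover (1970). Leighton & Rivest (1986) analyzed it with the Markov chain tree theorem.
- The link between unbiased estimation and polynomials is due to Halmos (1946). Mossel & Peres (2005) linked finite automata to rational functions.
- We use Newman's (1964) rational approximation and his integral argument. We clear denominators as Beigel et al. (1995) did.
- The algebraic input to Theorem 1 is Sherstov's (2013) threshold-degree bound.
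- The comparison between a prox-linear step and a Moreau gradient follows Drusvyatskiy & Paquette (2019).

## 3 Preliminaries

We first define the problems and rules, and then give the counterexample.

### 3.1 Problems and Finite-State Rules

There are $p\ge2$ objectives $f^i:\mathbb R^n\to\mathbb R$. The rows of $\nabla f$ are their gradients, and $\mathbf 1$ is the all-ones vector. Put

$$\Phi=\max_i f^i,\qquad \Phi^*=\min\Phi=\Phi(x^*),\qquad \operatorname{gap}=\Phi-\Phi^*,\qquad \ell=\ln(1/\epsilon).$$

**Assumption 1.** The sampled losses $f^i(x,\xi)$ and gradients $\nabla f^i(x,\xi)$ are unbiased and have variance at most $1$. Different samples are independent and identically distributed.

**Assumption 2.** Each $f^i$ is convex, $1$-Lipschitz and $1$-smooth, and $|f^i-f^j|\le1$ everywhere. The function $\Phi$ attains its minimum. The set $\{\operatorname{gap}\le1\}$ contains $x_1$ and has diameter at most $8$.

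The RobGrad analysis assumes bounded objectives and bounded iterates. A bounded convex function on $\mathbb R^n$ is constant, so we bound differences and a level set instead. Convexity gives $\|x-x^*\|\le8(1+\operatorname{gap}(x))$.

**Definition 1** (Rule). An $(S,b)$-rule is a fixed, measurable, possibly randomized map. It receives a state $s_k\in\{1,\dots,S\}$ and all losses and gradients of $b$ fresh samples at $x_k$. It returns a state $s_{k+1}$ and a direction $d_k$, and $x_{k+1}=x_k-\eta d_k$. We require $\mathbb E\|d_k\|^2\le1$ for every instance, point and state.

The rule does not receive $x_k$, $k$ or $\eta$. Computation within an iteration is unrestricted, and weights may be negative. Up to scaling, (1) with constant $\alpha$ and $\beta=0$ is a $(1,b)$-rule. With constant $\beta>0$ and $\lambda$ stored in $B$ bits, it is a $(2^B,b)$-rule.

**Definition 2** (Accuracy). A rule is $(\epsilon,T)$-accurate if, for every instance satisfying Assumptions 1 and 2, every initial state, every $0<\eta\le1/T$ and every $K\ge1$,

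$$\frac1K\sum_{k=1}^K\mathbb E\operatorname{gap}(x_k)\le\epsilon+T\Big(\frac1{\eta K}+\eta\Big).\tag{2}$$

For $K\ge T^2$, the step $\eta=K^{-1/2}$ gives the bound $\epsilon+2T/\sqrt K$. The RobGrad theorem uses the smaller error $\lambda^{*T}(f(x)-f(x^*))$, where $\lambda^*$ is the optimal weight. The two errors coincide on the instances to which our lower bounds apply (2).

### 3.2 A Motivating Example

Let $f^1(x,\xi)=\frac12(x-1)^2+\xi$ and $f^2(x,\xi)=\frac12(x+1)^2$. Here $\xi=-3$ with probability $3/4$ and $\xi=9$ otherwise. Then $x^*=0$, $\lambda^*=(\frac12,\frac12)$, and $\lambda^{*T}(f(x)-f(x^*))=x^2/2$.

**Proposition 1.** *Run (1) from $x_1\in[-1,1]$, with $0<\eta_k\le1$, $\sum_k\eta_k=\infty$ and $\alpha_k,\beta_k\to0$. The iterates stay in $[-1,1]$, and $\liminf_k\mathbb E[x_k^2/2]\ge1/8$.*

*Proof.* Write $\lambda=(t,1-t)$. The update is $x_{k+1}=(1-\eta_k)x_k+\eta_k(2t_k-1)$, which preserves $[-1,1]$. The derivative of the objective in (1) with respect to $t$ is

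$$-(\xi-2x_k)-2\alpha_k(x_k+1-2t)+4\beta_k(t-t_{k-1}).$$

The quantity $\xi-2x_k$ has the sign of $\xi$ and magnitude at least $1$. Once $4\alpha_k+4\beta_k<1$, we therefore have $2t_k-1=\operatorname{sign}\xi$. Thus $\mathbb Ex_k\to-1/2$, and Jensen's inequality finishes the proof. ∎

The objectives are bounded, Lipschitz and smooth on the visited interval. The proposition covers the schedules of the stated RobGrad theorem, so it contradicts that theorem's rate. The proof there treats the loss noise as centered after multiplication by $\lambda_k$, although $\lambda_k$ depends on the same noise.

## 4 Optimal Finite-State Rules

We describe the construction and then state the bounds. Appendices A and B contain the proofs.

### 4.1 Rule Development

Consider the population version of (1), with $\alpha=1/2$ and a small fixed regularizer in place of the memory term:

$$\lambda(x)=\arg\max_{\lambda\in\Lambda}\ \lambda^Tf(x)-\tfrac14\|\nabla f(x)^T\lambda\|^2-\tfrac\mu2\|\lambda\|^2,\qquad G(x)=\nabla f(x)^T\lambda(x).\tag{3}$$

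Three observations lead to the rule.

1. The vector $G$ makes an angle of at most $30^\circ$ with the gradient of a Moreau envelope. It is therefore enough to approximate its direction with a *constant* error.
2. Rational functions of degree $O(\ell)$ in the losses and gradient inner products achieve this error whenever $\|G\|\ge\mu$. Multiplying by their positive denominator preserves descent and leaves polynomials.
3. These polynomials are sums of a bounded number of products. A product can be estimated by multiplying random signs, which needs only a clock and a constant amount of further memory.

The rule holds $x$ fixed while it multiplies the signs. It then takes one signed gradient step.

### 4.2 Convergence Analysis

Put $\kappa=\sqrt b$ if $S=1$, and $\kappa=Sb$ otherwise.

**Theorem 1** (Lower bounds). *There is an absolute constant $c>0$ such that, for $n=1$, any $p\ge2$ and $\epsilon\le c$, every $(\epsilon,T)$-accurate $(S,b)$-rule satisfies:*

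1. *$Sb\ge c\,\ell$;*
2. *$T\ge\epsilon\exp\!\big(c\ln^2\frac1{\epsilon\kappa}\big)$, provided $\epsilon\kappa\le c$.*

**Theorem 2** (Upper bounds). *For each $p$ there is a constant $C$ such that, for every $n$ and $\epsilon\le1/2$, an $(\epsilon,T)$-accurate $(S,b)$-rule exists in each of these cases:*

1. *$b\ge2$, $Sb\ge C\ell$ and $T=\exp(C\ell^2)$;*
2. *$b=1$, $S\ge C/\epsilon$ and $T=C/\epsilon^2$;*
3. *$S=1$, $b\ge C/\epsilon^2$ and $T=C$.*

Part 3 is the standard plug-in bound, included for comparison.

Fix $p$ and $\gamma>0$. When $b\ge2$, $Sb\ge C\ell$ and $\kappa\le\epsilon^{-1+\gamma}$, the two theorems show that the optimal constant satisfies

$$\ln T=\Theta(\ell^2).$$

If $T$ is bounded by a fixed power of $1/\epsilon$, Theorem 1 forces $\kappa\ge\epsilon^{-1}e^{-O(\sqrt\ell)}$. Parts 2 and 3 of Theorem 2 match this exponent for $b=1$ and for $S=1$.

## 5 Role of Components

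The RobGrad paper examines the three terms of (1) experimentally. Theorems 1 and 2 quantify the need for memory, and we now turn to the other two terms.

Call a rule *loss-weighted* if $d$ is a linear combination of the sampled gradients, and both the coefficients and the next state depend only on the current state, the sampled losses and private randomness.

**Theorem 3** (Loss-weighted rules).

1. *For $n=1$ and $\epsilon<1/256$, every $(\epsilon,T)$-accurate loss-weighted $(S,b)$-rule satisfies*
$$Sb\ge\pi^{-2}\ln\tfrac1{16\epsilon}\,\ln\tfrac1{16\sqrt\epsilon}.$$
2. *For each $p$ there is a constant $C$ such that, for every $n$ and $\epsilon\le1/2$, a loss-weighted rule with $T=\exp(C\ell^3)$ exists whenever $b\ge2$ and $Sb\ge C\ell^2$.*

The table gives the resulting thresholds for fixed $p$ and $b\ge2$.

| Information used for the weights | Threshold for $Sb$ |
|---|---|
| Gradients only | No rule exists for $\epsilon<1/16$ (Appendix A.3) |
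| Losses only | $\Theta(\log^2(1/\epsilon))$ |
| Losses and gradients | $\Theta(\log(1/\epsilon))$ |

A loss-weighted rule must make the weight of the wrong objective polynomially small. A rule that also reads gradients can tolerate a constant directional error. This accounts for the factor $\log(1/\epsilon)$ between the last two rows.

## 6 Conclusion

Within our model, memory and batch size are interchangeable for reaching the balanced point. Their product needs to be only logarithmic, but a polynomial convergence constant requires polynomial resources.

The lower bounds concern guarantees of the form (2). They do not exclude rules that read the iterate, follow an unbounded clock, or work only at one tuned step size. The logarithmic rule is a theoretical construction whose constants grow very fast with $p$. We have not determined the threshold for polynomial $T$ when $S$ and $b$ both grow polynomially.

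## A Proofs of the Lower Bounds

### A.1 Hard Instances and Supporting Lemmas

**Objectives.** Define $\psi(0)=F_0(0)=0$ and

$$\psi'(x)=\min\{1,(2-|x|)_+\},\qquad F_0'(x)=\tfrac12\operatorname{sign}(x)(1-\psi'(x)),\qquad F_g=F_0+g\psi .$$

Then $|\psi|\le3/2$. The derivative $F_g'$ equals $g$ on $[-1,1]$, equals $\pm1/2$ for $\pm x\ge2$, and is affine in between. For $|h|,|u|,|v|\le1/4$, take

$$f^1=h+F_u,\qquad f^2=\dots=f^p=F_v .$$

The set $\{\operatorname{gap}\le1\}$ lies in $[-4,4]$, and the gap is at most $5/8$ on $I=[-\frac12,\frac12]$. Hence Assumption 2 holds for every $x_1\in I$.

Call the instance *separated* if $|h|>3\max\{|u|,|v|\}$. Then one of $f^1,f^2$ is the larger everywhere, and $\lambda^*$ is supported on it and its copies. Its slope on $I$, the *active slope*, is $g=u$ if $h>0$ and $g=v$ if $h<0$.

**Noise.** Let $\sigma,\sigma'$ be signs with means $4h,4u$, and let $\zeta_i,\zeta_i'$ be standard Gaussians, all independent. Put $\gamma_i(x)=\frac12(\zeta_i\cos x+\zeta_i'\sin x)$. We use two models:

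$$f^1(x,\xi)=F_0(x)+\tfrac14(\sigma+\sigma'\psi(x))+\gamma_1(x),\qquad f^2(x,\xi)=F_v(x)+\gamma_2(x);\tag{4}$$

$$f^1(x,\xi)=F_u(x)+\tfrac14\sigma+\tfrac12\zeta_1,\qquad f^2(x,\xi)=F_v(x)+\tfrac12\zeta_2.\tag{5}$$

The other sample losses are copies of $f^2(x,\xi)$. Both models satisfy Assumption 1. We use (4) for general rules and (5) for loss-weighted rules.

**The averaged direction.** Let $P(x)$ be the transition matrix of the rule at $x$, and let $m_s(x)$ be its mean direction in state $s$.

Given the signs, the observations in (4) form a Gaussian vector with fixed nonsingular covariance and a mean that is Lipschitz in $x$. The same is true of the losses in (5). If a function is square-integrable under one such Gaussian law, its expectation is smooth in the mean, by Cauchy–Schwarz and differentiation of the likelihood ratio.

In (4), the direction is square-integrable by Definition 1 at $h=u=0$. In (5), write $d=w_1F_u'+w_2F_v'$. Definition 1 at $x=h=0$, with $(u,v)=(\frac14,0)$ and $(0,\frac14)$, shows that $w_1$ and $w_2$ are square-integrable. Thus $P$ and $m$ are locally Lipschitz in $x$.

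Within each model, these observation laws have the same null sets. The pattern of positive entries of $P$ is therefore independent of $x,h,u,v$. Restrict the rule to one closed communicating class, and start it there. This can only reduce the number of states.

The Markov chain tree theorem gives the stationary law as

$$\pi_s=\tau_s/Z,\qquad Z=\sum_s\tau_s>0.$$

Here $\tau_s$ is the sum, over spanning trees directed toward $s$, of the product of the transition probabilities on the edges. Each product has at most $S-1$ factors. The averaged direction $\bar d=\sum_s\pi_sm_s$ is locally Lipschitz and satisfies $|\bar d|\le1$.

**Lemma 1.** *For an $(\epsilon,T)$-accurate rule and a separated instance with $|g|\ge4\epsilon$, the function $\bar d$ has the strict sign of $g$ throughout $I$, and $\int_I|\bar d|\,dx\ge\epsilon/T$.*

*Proof.* Suppose $g<0$; the other case is its mirror image. Start at $x_1=-1/2$, and let $X$ solve $\dot X=-\bar d(X)$ with $X(0)=x_1$. Fix $t>0$, put $\eta=t/K$, and let $K\to\infty$.

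We use the Poisson-equation argument of stochastic approximation (Benveniste et al., 1990). The vector

$$\phi=(\mathrm{Id}-P+\mathbf 1\pi^T)^{-1}(m-\bar d\,\mathbf 1)$$

is locally Lipschitz and satisfies $\phi-P\phi=m-\bar d\,\mathbf 1$. Stop the process when it leaves $[-t-2,t+2]$, and extend $\phi$ from that interval to a bounded Lipschitz function. Before stopping,

$$
\begin{aligned}
d_k-\bar d(x_k)={}&[d_k-m_{s_k}(x_k)]+[\phi_{s_{k+1}}(x_k)-(P\phi)_{s_k}(x_k)]\\
&+[\phi_{s_k}(x_k)-\phi_{s_{k+1}}(x_{k+1})]+[\phi_{s_{k+1}}(x_{k+1})-\phi_{s_{k+1}}(x_k)].
\end{aligned}
$$

The first two brackets are martingale differences with bounded second moments. The third telescopes, and the fourth is $O(\eta|d_k|)$. By Doob's inequality, $\eta$ times the largest absolute partial sum has expectation $O(\eta\sqrt K+\eta+\eta^2K)\to0$.

Gronwall's inequality now shows that the stopped iterates converge to $X$ uniformly in probability. Since $|X|\le t+1/2$ on $[0,t]$, the probability of stopping tends to zero. Fatou's lemma and (2) give

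$$\frac1t\int_0^t\operatorname{gap}(X(t'))\,dt'\le\epsilon+\frac Tt .$$

For $x\le1/2$ we have $\operatorname{gap}(x)\ge|g|/2\ge2\epsilon$. Thus $X$ reaches $1/2$ by time $T/\epsilon$. A nonconstant solution of a scalar locally Lipschitz autonomous equation is strictly monotone and never meets a zero of the field. Hence $\bar d<0$ on $I$ and $\int_Idx/|\bar d|\le T/\epsilon$. Cauchy–Schwarz gives the integral bound. ∎

**Lemma 2** (Sherstov, 2013). *There is $c_0>0$ with the following property for all large odd $N$. Let $\Gamma=\{\pm1,\pm3,\dots,\pm N\}$. A real polynomial that is positive at the points of $\Gamma^2$ with both coordinates positive, and negative at all other points of $\Gamma^2$, has degree at least $c_0\ln N$.*

Theorem 1.10 of the arXiv version states that the conjunction of two $N$-bit majorities has threshold degree $\Omega(\log N)$. Substituting the two sums of bits into the polynomial gives Lemma 2.

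### A.2 Proof of Theorem 1

Use (4) with $v=-4\epsilon$, and write $z=(h,u)$. These two parameters affect only the probabilities of the signs. The likelihood ratio of a batch relative to $z=0$ is

$$L_z=\prod_{j=1}^b(1+4\sigma_jh)(1+4\sigma_j'u).$$

Hence $P_{ss'}(x;z)=\mathbb E_0[L_z1_{\{s\to s'\}}]$ and $m_s(x;z)=\mathbb E_0[L_zd]$ are polynomials in $z$ of degree at most $2b$. It follows that

$$R(z)=\int_I\frac{\sum_s\tau_s(x;z)m_s(x;z)}{Z(x;0)}\,dx=\int_I\bar d(x;z)\frac{Z(x;z)}{Z(x;0)}\,dx\tag{6}$$

is a polynomial of degree at most $2Sb$.

Suppose $16\epsilon N^2\le1/4$, and consider the grid

$$h=16\epsilon Ni,\qquad u=4\epsilon j,\qquad (i,j)\in\Gamma^2 .$$

Each grid instance is separated. Its active slope has magnitude at least $4\epsilon$, and is positive exactly when $i,j>0$. By Lemma 1, $R$ has the sign pattern of Lemma 2.

**Part 1.** Take the largest permitted odd $N$, which has order $\epsilon^{-1/2}$. Then $2Sb\ge c_0\ln N$, as required.

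**Part 2.** Put $r=1/(16\kappa)$. We claim two bounds when $|h|,|u|\le r$:

$$|R(z)|\le2\quad\text{for complex }z,\qquad Z(x;z)\ge\tfrac12Z(x;0)\quad\text{for real }z.\tag{7}$$

For $S\ge2$, we have $|L_z|\le(1+4r)^{2b}\le e^{1/(2S)}$. Therefore $|P_{ss'}(x;z)|\le e^{1/(2S)}P_{ss'}(x;0)$ and $|m_s(x;z)|\le e^{1/(2S)}$. Applying these bounds to each tree gives $|R|\le e^{1/2}<2$. For real $z$, we have $L_z\ge1-1/(2S)$, and $(1-1/(2S))^S\ge1/2$ gives the second claim.

For $S=1$, we have $Z=1$. Cauchy–Schwarz gives

$$|m(x;z)|\le(\mathbb E_0|L_z|^2)^{1/2}\le(1+16r^2)^b<2.$$

This proves (7).

Now let $N$ be the largest odd integer with $256N^3\le1/(\epsilon\kappa)$. Every grid point then has $|h|,|u|\le r/N$. By (6), (7) and Lemma 1, $|R|\ge\epsilon/(2T)$ on the grid.

Let $R_j$ be the homogeneous part of $R$ of degree $j$. For a grid point $z$, Cauchy's estimate for $\zeta\mapsto R(\zeta z)$ on $|\zeta|\le N$ gives $|R_j(z)|\le2N^{-j}$. Deleting all parts of degree at least $c_0\ln N$ therefore changes $R$ on the grid by at most $4\exp(-c_0\ln^2N)$.

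By Lemma 2, this deletion must change at least one sign. Consequently

$$T\ge\frac\epsilon8\exp(c_0\ln^2N).$$

Since $N$ has order $(\epsilon\kappa)^{-1/3}$, the claim follows for a small enough $c$. ∎

### A.3 Proof of Theorem 3, Part 1

Use (5). At $x=0$, the law of the losses depends only on $h$. The tree formula and the likelihood ratio $\prod_j(1+4\sigma_jh)$ give

$$\bar d(0)=\frac{W_1(h)u+W_2(h)v}{Z(h)},$$

where $W_1,W_2$ are polynomials of degree at most $Sb$.

Let $h\in[4\sqrt\epsilon,1/4]$. Apply Lemma 1 with parameters $(h,4\epsilon,\pm\sqrt\epsilon)$ and $(-h,\pm\sqrt\epsilon,4\epsilon)$. This gives

$$4\sqrt\epsilon\,W_1(h)>|W_2(h)|,\qquad 4\sqrt\epsilon\,W_2(-h)>|W_1(-h)|.$$

Neither polynomial vanishes identically. Outside finitely many points,

$$\ln\left|\frac{W_1(h)W_2(-h)}{W_1(-h)W_2(h)}\right|>\ln\frac1{16\epsilon}.$$

Integrate against $dh/h$ over $[4\sqrt\epsilon,1/4]$ and factor both polynomials. As in Newman's argument, a nonzero complex root $\zeta$ contributes at most

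$$\int_0^\infty\ln\left|\frac{h+|\zeta|}{h-|\zeta|}\right|\frac{dh}h=\frac{\pi^2}2 .$$

Zero roots contribute nothing, and there are at most $2Sb$ roots in total. This proves the bound. ∎

For the first row of the table in Section 5, use (5) with $u=-v=1/16$, $h=\pm1/4$ and $x_1=0$. A rule that ignores losses has the same trajectory law on both instances. The two gaps sum to at least $1/8$ at every point, so (2) forces $\epsilon\ge1/16$.

## B Proofs of the Upper Bounds

Throughout this appendix, implicit constants depend only on $p$.

### B.1 Supporting Lemmas

Our rules work in *epochs*. They output $d=0$ except at the last step of an epoch, and the current state determines whether a step is the last. The expected length of a full epoch is a fixed number $L$. From any state, the expected remaining length is at most $L$.

**Lemma 3** (Epochs). *Let $0<q\le1$ and $0\le\Psi(x)\le128(1+\|x-x_1\|^2)$. Suppose that for $\eta\le q$, a full epoch from $x$ to $x'$ satisfies*

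$$\mathbb E\Psi(x')\le\Psi(x)-\eta q(\operatorname{gap}(x)-\epsilon)+\eta^2 .\tag{8}$$

*If this holds on every instance, the rule is $(\epsilon,300L/q)$-accurate.*

*Proof.* The first epoch may be partial. It contributes at most $L$ to the expected sum of gaps, and $\mathbb E\Psi\le256$ at its end.

Let $N$ count the later epochs that begin by time $K$. Whether an epoch is counted is known when it starts, so $L\,\mathbb EN\le K+L$. Sum (8) over these epochs and multiply by $L/(\eta q)$. We obtain

$$\sum_{k=1}^K\mathbb E\operatorname{gap}(x_k)\le L+\Big(\epsilon+\frac\eta q\Big)(K+L)+\frac{256L}{\eta q}\le\epsilon K+\frac{\eta K}q+\frac{259L}{\eta q}.\qquad∎$$

Put $y_i=f^i-f^1$ and $Q=\nabla f\,\nabla f^T$. The entries of $y$ have unbiased estimates from one sample, and those of $Q$ from two samples. These estimates have second moments at most $5$.

Clip each estimate to $[-M,M]$, where $1\le M\le e^{O(\ell)}$. Call the resulting means $\tilde z=(\tilde y,\tilde Q)$; the matrix $\tilde Q$ is symmetric. Clipping changes a number $t$ by at most $t^2/M$, so each mean changes by at most $5/M$. By randomized rounding, a pair of samples yields a sign with mean $\tilde z_j/M$ for any chosen coordinate $j$.

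Call a polynomial in $\tilde z$ *short* if it has degree $O(1)$ and its absolute coefficients sum to at most $e^{O(\ell)}$.

**Lemma 4** (Sampling). *Suppose each of $W_1,\dots,W_p$ is a sum of $O(1)$ products of at most $R\ge1$ short polynomials. If $b\ge2$ and $Sb\ge CR$ for a large enough $C$, there is an $(S,b)$-rule with epoch length $O(R)$ whose final direction has mean*

$$\theta_0\sum_iW_i(\tilde z)\nabla f^i(x),$$

*for a constant $\theta_0\ge e^{-O(R\ell)}$. The rule is loss-weighted if the polynomials involve only $\tilde y$.*

*Proof.* Pad all products to $R$ factors, and express the factors in the variables $\tilde z/M$. Divide every factor by a common $B=e^{O(\ell)}$, so that its absolute coefficients sum to at most $1$.

Choose one of the $J=O(1)$ products uniformly, say one belonging to $W_i$. Start a running value at $1$. For each factor, choose a monomial with probability equal to its absolute coefficient. With the leftover probability, set the running value to $0$. Otherwise, multiply it by the sign of the coefficient and by one fresh random sign for each variable occurrence in the monomial.

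Finally, output the running value times $\nabla f^i(x,\xi)/\sqrt2$, using a fresh sample. The second moment is at most $1$. Independence gives the stated mean, with $\theta_0=1/(\sqrt2JB^R)$.

Allot the same number of sample pairs to every factor. The procedure then reads a fixed number $N=O(R)$ of pairs and needs $O(1)$ states besides its clock. Process $\lfloor b/2\rfloor$ pairs per iteration. If this is at least $N$, one state suffices. Otherwise $O(N/b)$ states suffice. ∎

For positive integers $m,r$, define

$$\mathcal N(t)=\prod_{j=-m}^m(t+2^j),\qquad \chi(t)=\frac{\mathcal N(t)^{2r}}{\mathcal N(t)^{2r}+\mathcal N(-t)^{2r}},\qquad \nu(u)=2^{-m}\prod_{j=-m}^m\frac{u+2\cdot4^j}{u+4^j}.$$

**Lemma 5** (Rational approximations).

1. *The denominator of $\chi$ is at least $1$, and $0\le\chi\le1$. Moreover, $\chi\ge1/2$ on $[0,\infty)$ and $\chi\le9^{-r}$ on $[-2^m,-2^{-m}]$.*
2. *We have $\sqrt u\,\nu(u)\le8$ on $[0,4^m]$, and $\sqrt u\,\nu(u)\ge1/2$ on $[4^{-m},4^m]$.*

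*Proof.* For $t\ge0$, we have $\mathcal N(t)\ge\mathcal N(0)=1$ and $|2^j-t|\le2^j+t$. If $2^{-m}\le t\le2^m$, one of the ratios $|2^j-t|/(2^j+t)$ is at most $1/3$. This proves part 1.

For part 2, let $u\in[4^k,4^{k+1}]$ with $-m\le k<m$. The factors with $j\le k$ lie in $[1,1+4^{j-k}]$, so their product lies in $[1,4]$. Each factor with $j>k$ equals $2(1-\delta_j)$, where $\delta_j=u/(2(u+4^j))$ and $\sum_{j>k}\delta_j\le1/2$. Hence $2^k\nu(u)\in[1/2,4]$. For $u<4^{-m}$, use $\nu(u)\le2^{m+1}$. ∎

Fix $\mu=\epsilon^2/104$, and let $G$ be as in (3).

**Lemma 6** (Direction). *There are polynomials $W_i$ as in Lemma 4, with $R=O(\ell)$, such that whenever $\|G\|\ge\mu$ and $\|a-G\|\le\|G\|/2$,*

$$\Big\langle a,\sum_iW_i(\tilde z)\nabla f^i\Big\rangle\ge e^{-O(\ell^2)} .$$

*Proof.* Set $\tau=\mu^2/(32p)$ and $M=30/\tau$. Put $H=Q/2+\mu\,\mathrm{Id}$ and $\tilde H=\tilde Q/2+\mu\,\mathrm{Id}$. Then $\|\tilde Q-Q\|_{\rm op}\le5p/M\le\mu^2$, so $\tilde H\succeq(\mu/2)\mathrm{Id}$.

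**Step 1: candidate supports.** For each nonempty $A\subseteq\{1,\dots,p\}$, solve the linear system

$$w_A=\tilde H\lambda_A+\theta_A\mathbf 1-\tilde y,\qquad \mathbf 1^T\lambda_A=1,\qquad w_{A,i}=0\ (i\in A),\qquad \lambda_{A,i}=0\ (i\notin A).$$

Up to sign, its determinant is $\Delta_A=\mathbf 1^T\operatorname{adj}(\tilde H_{AA})\mathbf 1\ge(\mu/2)^p$. Define

$$\rho_A=\lambda_A+w_A,\qquad G_A=\nabla f^T\lambda_A,\qquad u_A=\lambda_A^T(\tilde Q+\mu^2\mathrm{Id})\lambda_A .$$

Then

$$\|G_A\|^2\le u_A\le\|G_A\|^2+2\mu^2\|\lambda_A\|^2.\tag{9}$$

By Cramer's rule, $u_A$ and the entries of $\lambda_A,\rho_A$ are short polynomials divided by $\Delta_A^2$. We can therefore choose $m=O(\ell)$ such that $2^{-m}\le\tau$ and all these quantities have magnitude at most $2^m$. Take $r=p+2$.

**Step 2: nearly feasible supports.** Call $A$ *good* if every entry of $\rho_A$ is at least $-\tau$. Since $\lambda_A$ and $w_A$ have disjoint supports, their entries are then also at least $-\tau$. In particular, $\|\lambda_A\|_1\le1+2p\tau\le2$.

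The optimality conditions of (3) give $w=H\lambda+\theta\mathbf 1-y\ge0$ and $\lambda^Tw=0$. Comparing any coordinate with one in the support of $\lambda$ gives $w_i\le3$. For good $A$, it follows that

$$(\lambda_A-\lambda)^T(w_A-w)=-\lambda_A^Tw-\lambda^Tw_A\le(3p+1)\tau .$$

Also,

$$w_A-w=H(\lambda_A-\lambda)+(\theta_A-\theta)\mathbf 1+\big[(\tilde H-H)\lambda_A-(\tilde y-y)\big].$$

The entries of the bracket have magnitude at most $10/M$, and $\|\lambda_A-\lambda\|_1\le3$. Thus

$$\tfrac12\|G_A-G\|^2\le(\lambda_A-\lambda)^TH(\lambda_A-\lambda)\le(3p+1)\tau+30/M\le\mu^2/8 .$$

So $\|G_A-G\|\le\mu/2\le\|G\|/2$. Both $a$ and $G_A$ are within $30^\circ$ of $G$, which gives

$$\langle a,G_A\rangle\ge\tfrac12\|a\|\|G_A\|\qquad\text{for good }A.\tag{10}$$

**Step 3: combining supports.** Put

$$v=\sum_A\omega_A\,\nu(u_A)\,G_A,\qquad \omega_A=\prod_{i=1}^p\chi(\rho_{A,i}).$$

Let $A^*$ be the support of the maximizer of $\tilde y^T\lambda-\frac12\lambda^T\tilde H\lambda$ over $\Lambda$. Then $\rho_{A^*}\ge0$, so $A^*$ is good and $\omega_{A^*}\ge2^{-p}$. Since $\lambda_{A^*}\in\Lambda$ and $\|G_{A^*}\|\ge\mu/2$, (9) gives $\mu^2/4\le u_{A^*}\le9\|G_{A^*}\|^2$.

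By Lemma 5 and (10), the term $A^*$ contributes at least $2^{-p}\|a\|/12$ to $\langle a,v\rangle$. The other good terms contribute nonnegative amounts. By Lemma 5 and (9), each remaining term has norm at most $8\cdot9^{-r}$. Therefore

$$\langle a,v\rangle\ge\Big(\frac{2^{-p}}{12}-8\cdot2^p9^{-p-2}\Big)\|a\|\ge\frac{2^{-p}}{24}\|a\|\ge\frac{2^{-p}\mu}{48}.$$

**Step 4: clearing denominators.** In $\chi(\rho_{A,i})$ and $\nu(u_A)$, multiply each linear factor of the numerator and denominator by $\Delta_A^2$. Each numerator and denominator becomes a sum of at most two products of $O(\ell)$ short polynomials. The denominators are at least $e^{-O(\ell^2)}$, by Lemma 5 and $\prod_{j=-m}^m4^j=1$.

Let $Z$ be the product of all these denominators and all the $\Delta_A^2$. There are $O(1)$ of them, so $Z\ge e^{-O(\ell^2)}$. Moreover, $Zv=\sum_iW_i(\tilde z)\nabla f^i$ with $W_i$ of the required form. ∎

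### B.2 Proof of Theorem 2

**Part 1.** Define the convex $1$-Lipschitz function

$$\Phi_\mu=\max_{\lambda\in\Lambda}\big(\lambda^Tf-\tfrac\mu2\|\lambda\|^2\big),$$

so that $\Phi-\mu/2\le\Phi_\mu\le\Phi$. Let $\hat x$ minimize $\Phi_\mu(\cdot)+\|\cdot-x\|^2$, and put

$$a=2(x-\hat x)\in\partial\Phi_\mu(\hat x),\qquad U(x)=\Phi_\mu(\hat x)+\|\hat x-x\|^2-\Phi^*+\mu/2 .$$

The function $U$ is $1$-Lipschitz and satisfies $\|a\|^2/4\le U\le\operatorname{gap}+\mu/2$. Using $\hat x$ as a competitor at another point $x'$ gives

$$U(x')\le U(x)+\langle a,x'-x\rangle+\|x'-x\|^2.\tag{11}$$

The Lipschitz bound also gives

$$\operatorname{gap}(x)\le U+\|a\|/2\le U+\sqrt U\le\epsilon/2+2U/\epsilon.\tag{12}$$

Let $\Phi^x_\mu$ be obtained from $\Phi_\mu$ by linearizing each $f^i$ at $x$. Then $0\le\Phi_\mu-\Phi_\mu^x\le\frac12\|\cdot-x\|^2$. By minimax duality, $x^+=x-G/2$ minimizes $\Phi^x_\mu(\cdot)+\|\cdot-x\|^2$. Adding the strong-convexity inequalities of the two minimization problems gives $2\|\hat x-x^+\|^2\le\frac12\|x^+-x\|^2$. Equivalently,

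$$\|a-G\|\le\|G\|/2 .$$

Suppose $\|G\|<\mu$. Then $\|a\|<3\mu/2$, and the subgradient inequality gives

$$\operatorname{gap}(\hat x)\le\mu/2+12\mu(1+\operatorname{gap}(\hat x)).$$

Hence $\operatorname{gap}(\hat x)\le25\mu$ and $U\le26\mu=\epsilon^2/4$.

Put $V=(U-\epsilon^2/4)_+$, and use the rule given by Lemmas 4 and 6. Whenever $V>0$, we have $\|G\|\ge\mu$. The final direction of the epoch then satisfies $\langle a,\mathbb Ed\rangle\ge q_0$, for a constant $e^{-O(\ell^2)}\le q_0\le1$.

With $\delta=U(x')-U(x)$, we have $V(x')^2\le(V(x)+\delta)^2$. By (11) and the Lipschitz bound, for $\eta\le q_0/2$,

$$\mathbb EV(x')^2\le V^2+2V(-\eta q_0+\eta^2)+\eta^2\le V^2-\eta q_0V+\eta^2 .$$

By (12), $V\ge\frac\epsilon2(\operatorname{gap}-\epsilon)$. Also $V\le2+\|x-x_1\|$. Lemma 3 applies with $\Psi=V^2$, $q=\epsilon q_0/2$ and $L=O(\ell)$.

**Parts 2 and 3.** Suppose an epoch selects an index $i$ with $\mathbb Ef^i(x)\ge\Phi(x)-\epsilon$, and then outputs $\nabla f^i(x,\xi)/\sqrt2$ using a fresh sample. By convexity, (8) holds with $\Psi=\|x-x^*\|^2/\sqrt2$ and $q=1$. It remains to select the index.

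For part 3, take the largest empirical loss over $b-1$ samples. Its expected shortfall is at most $2\sqrt{p/(b-1)}$, and $L=1$.

For part 2, let $B=\lceil7p/\epsilon\rceil$ and $\gamma=B^{-2}$. A *match* between indices $i$ and $j$ uses a counter $c\in\{0,\dots,B\}$, initially $0$. At each iteration:

- With probability $\gamma$, the match ends. Index $i$ wins with probability $c/B$, and $j$ wins otherwise.
- Otherwise, round $f^i(x,\xi)-f^j(x,\xi)$ without bias to an adjacent integer $Y$. Replace $c$ by the projection of $c+Y$ onto $[0,B]$.

Here $\mathbb EY=h:=f^i(x)-f^j(x)$ and $\mathbb EY^2\le6$. The final counter has the law of the initial counter with probability $\gamma$, and of one further update of an independent final counter otherwise. Thus, for $h\ge0$,

$$\mathbb E(B-c)^2\le\gamma B^2+(1-\gamma)\big[\mathbb E(B-c)^2-2h\,\mathbb E(B-c)+6\big].$$

Since $\gamma\le1/2$, this gives $h\,\mathbb E(B-c)\le7$. For $h<0$, the same argument with $c^2$ gives $|h|\,\mathbb Ec\le7$. The winner's expected objective is therefore within $7/B$ of the larger of the two.

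Play $p-1$ successive matches, keeping the winner each time. The expected shortfall is at most $7p/B\le\epsilon$. The rule has $O(p^2B)$ states and $L=(p-1)B^2+1$. Lemma 3 completes the proof. ∎

### B.3 Proof of Theorem 3, Part 2

Put $\delta=\epsilon^2/192$ and $M=10/\delta$. Choose $m,r=O(\ell)$ with $2^{-m}\le\delta$ and $p2^p9^{-r}\le\delta$. Define

$$\omega_i=\prod_{j\ne i}\chi(\tilde y_i-\tilde y_j),\qquad \lambda_i=\omega_i\Big/\sum_j\omega_j .$$

An index maximizing $\tilde y_i$ has $\omega_i\ge2^{-p}$. An index with $\tilde y_i\le\max_j\tilde y_j-\delta$ has $\omega_i\le9^{-r}$. Every other index has $f^i\ge\Phi-2\delta$. Hence $\lambda^Tf\ge\Phi-3\delta$.

The common denominator of the $\omega_i$ is at least $1$. Clearing it gives polynomials as in Lemma 4, with $R=O(\ell^2)$. We obtain a loss-weighted rule whose mean final direction is $\theta(x)\nabla f^T\lambda$, where $\theta(x)\ge q_0$ for a constant $e^{-O(\ell^3)}\le q_0\le1$.

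Let $\mathcal C=\{\operatorname{gap}\le\epsilon/2\}$, let $\bar x$ be the projection of $x$ onto $\mathcal C$, and put $V=(\|x-\bar x\|-\epsilon/2)_+$. Then $\operatorname{gap}\le\epsilon+V$.

Suppose $V>0$. The segment from $x^*$ to $x$ leaves $\mathcal C$ within distance $8$ of $x^*$. Convexity therefore gives $\operatorname{gap}(x)-\epsilon/2\ge\frac\epsilon{16}\|x-\bar x\|$. It follows that

$$\langle\nabla f^T\lambda,x-\bar x\rangle\ge\operatorname{gap}(x)-\epsilon/2-3\delta\ge\frac\epsilon{32}\|x-\bar x\|.$$

The function $V$ is the distance to a convex set, so $V^2$ is $2$-smooth. Its gradient is $2V(x-\bar x)/\|x-\bar x\|$ when $V>0$, and zero otherwise. Consequently

$$\mathbb EV(x')^2\le V^2-\eta\frac{q_0\epsilon}{16}V+\eta^2 .$$

Since $V\le8+\|x-x_1\|$, Lemma 3 applies with $\Psi=V^2$, $q=q_0\epsilon/16$ and $L=O(\ell^2)$. ∎
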